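\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Proposition}[Thm]{Proposition}
\newtheorem{Obs}[Thm]{Observation}
\newtheorem{Corollary}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kCC}{\textsc{$k$-Min-CC}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\bis}{bis}
\DeclareMathOperator{\unc}{unc}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Nearly Tight Conditional Lower Bound for the Consensus of Two
Partitions with a Fixed Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
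\maketitle

\begin{abstract}
Consensus Clustering asks for a partition of an $n$-element set that disagrees
with some given partitions on as few pairs as possible. Bonizzoni, Della Vedova
and Dondi showed that, when the output may have at most $k$ sets, the problem
has a PTAS for fixed $k$ and is NP-hard on three input partitions. We prove
that it is NP-hard for every fixed $k\ge 2$ already on \emph{two} input
partitions, where the unrestricted problem is trivial. Moreover, a
$(1+\epsilon)$-approximation for two input partitions in time
$n^{O((k/\epsilon)^{\alpha})}$, even for a single fixed $k\ge2$, would decide
3-SAT with $m$ clauses in time $2^{O(m^{\alpha'})}$ for every $\alpha'>\alpha$.
The value $\alpha=1$ is attainable. It is therefore optimal, unless 3-SAT can
be decided in time $2^{O(m^{\alpha'})}$ for some $\alpha'<1$. The case $k=2$
rests on a reduction of almost linear size, preserving additive errors exactly,
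from bounded-degree Max Cut to Min Bisection on graphs of maximum degree three.
\end{abstract}

\section{Introduction}

Two experiments on the same collection of genes rarely group the genes in the
same way. Filkov and Skiena~\cite{FS} proposed to reconcile such experiments by
viewing each of them as a partition of a universe of $n$ elements, and by
computing a partition with the fewest pairwise disagreements with them. This is
the \textsc{Minimum Consensus Clustering} problem. On two input partitions it is
trivial, since by the triangle inequality either input is optimal. On three
input partitions it is APX-hard~\cite{BDDJ}.

Bonizzoni, Della Vedova and Dondi~\cite{BDD} studied the version \kCC, in which
the output has at most $k$ sets. They adapted the approximation scheme of Giotis
and Guruswami~\cite{GG} for \textsc{Minimum Correlation Clustering}, obtaining
ratio $1+\epsilon$ in time $n^{O(1/\epsilon^2)}$ for fixed $k$. They also proved
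NP-hardness on three input partitions, by a reduction from Min Bisection
(MIN-BIS). Another PTAS is due to Coleman and Wirth~\cite{CW}. For correlation
clustering, Karpinski and Schudy~\cite{KS} reduced the time to
$n^22^{O(k^6/\epsilon^2)}$.

In this paper we ask how far the two results of~\cite{BDD} can be improved: how
few input partitions make the problem hard, and how fast an approximation scheme
can be on such instances. The reduction of~\cite{BDD} says little about the
second question, because it turns a graph with $\nu$ vertices into an instance
of cost $\Theta(\nu^{10})$.

We show that two input partitions make \kCC{} NP-hard for every fixed $k\ge2$
(Theorem~\ref{thm:np}). For $k=2$ it suffices to use input sets of at most three
elements. For fixed $k$ the problem is polynomial on one partition, and on two
partitions whose sets have at most two elements.

Our main result (Theorem~\ref{thm:main}) is a reduction from 3-SAT with $m$
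clauses to the $(1+\epsilon)$-approximation of \kCC{} on two input partitions,
in which both $n$ and $k/\epsilon$ are at most $m^{1+o(1)}$. It works for every
$k$ between $2$ and $m$. The \emph{Satisfiability Hypothesis} of Stearns and
Hunt~\cite{SH} states that 3-SAT cannot be decided in time $2^{O(m^\alpha)}$ for
any $\alpha<1$. Under this hypothesis, no scheme for two input partitions runs
in time $n^{O((k/\epsilon)^\alpha)}$ with $\alpha<1$, whether $k\ge2$ is fixed
or grows as a fixed power of $1/\epsilon$ (Corollary~\ref{cor:main}). A standard
sampling argument attains time $n^{O(k/\epsilon)}l^{O(1)}$ on any number $l$ of
inputs, so the bound is nearly tight.

The Satisfiability Hypothesis is weaker than the Exponential Time Hypothesis
(ETH). The distinction may matter: Kumabe~\cite{Ku} reports two recent
manuscripts, which we have not examined, that claim to refute ETH. Our
reductions themselves are unconditional and deterministic.

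The use of short PCPs to bound the running time of approximation schemes is due
to Marx~\cite{Ma}. Conditional lower bounds with exponent close to $k/\epsilon$
have recently been obtained for Euclidean $k$-means~\cite{CKSS,KM} and for
metric min-sum clustering~\cite{KLRSZ}. Those reductions are free to choose a
point set or a metric, whereas ours can choose only two partitions.

The difficult case is $k=2$, where instances with small input sets are
essentially instances of MIN-BIS on sparse graphs. Approximating MIN-BIS was
shown to be hard by Feige~\cite{Fe} under an average-case assumption, and by
Khot~\cite{Kh} through a subexponential reduction. Recent preprints report
constant-factor NP-hardness for sparsest cut and related layout
problems~\cite{OA,Bo}. These results concern the ratio attainable in polynomial
time. Kumabe~\cite{Ku} transfers near-exponential lower bounds from 3-SAT to
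\emph{exact} MIN-BIS, measured by the size of the cut. We need instead the
number of vertices and the additive gap to be both almost linear in $m$. A
statement of this kind, with a constant relative gap and exponential time, was
taken as a hypothesis by Bliznets et al.~\cite[Hypothesis~1.2]{BCKMP}.
Theorem~\ref{thm:bis} supplies the reduction that we need, at the price of a
subpolynomial factor.

\section{The problem}
\label{sec:problem}

Two elements are \emph{co-clustered} in a partition if one of its sets contains
both.

\begin{Def}
The distance $d(\pi,\pi')$ between two partitions of a universe $V$ is the
number of unordered pairs co-clustered in exactly one of them. An instance of
\kCC$(l)$ is a list $\Pi=(\pi_1,\dots,\pi_l)$ of partitions of $V$, possibly
with repetitions. A solution is a partition $\pi=(S_1,\dots,S_k)$ of $V$, where
empty sets are allowed. Its cost is $\cost(\pi)=\sum_j d(\pi,\pi_j)$, and
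$\opt(\Pi)$ is the minimum cost.
\end{Def}

We always write $n=|V|$. Let $\co(\pi)$ be the number of pairs co-clustered in
$\pi$, and let $\sep(\pi,\pi_j)$ be the number of pairs co-clustered in $\pi_j$
but not in $\pi$. Then $d(\pi,\pi_j)=\co(\pi)-\co(\pi_j)+2\sep(\pi,\pi_j)$.
Expanding $\co(\pi)=\sum_c\binom{|S_c|}{2}$ gives
\begin{equation}\label{eq:cost}
\cost(\pi)=C_\Pi+\frac l2\sum_{c=1}^k\Big(|S_c|-\frac nk\Big)^2
+2\sum_{j=1}^l\sep(\pi,\pi_j),
\end{equation}
where $C_\Pi=\frac{ln(n-k)}{2k}-\sum_j\co(\pi_j)$ does not depend on $\pi$.

Our graphs have no loops but may have parallel edges. For a coloring $y$ of the
vertices, $\cut(y)$ is the number of edges whose ends have different colors. For
a graph $H$ of even order, $\bis(H)$ is the minimum of $\cut(y)$ over the
$2$-colorings with two classes of equal size. We denote by $\unc(G)$ the minimum
number of edges of $G$ left uncut by a $2$-coloring.

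We will use two known results. The first is the existence of explicit expanders
of every size (see for instance \cite[Theorem~2.2]{BCKMP}).

\begin{Proposition}\label{prop:exp}
There is a constant $d_0$ such that, for every $w\ge1$, one can build in time
polynomial in $w$ a graph with $w$ vertices and maximum degree at most $d_0$ in
which at least $|S|$ edges leave each set $S$ of at most $w/2$ vertices.
\end{Proposition}

The second is the quasi-linear PCP of Dinur~\cite{Di}, followed by the
linear-size gap-preserving reductions to bounded-degree Max Cut~\cite{PY}. The
inequality $\nu\ge m$ is obtained by taking disjoint copies.

\begin{Proposition}\label{prop:pcp}
There are an integer $\Delta$, a rational $\gamma\in(0,1)$ and a polynomial time
algorithm with the following property. Given a 3-CNF formula with $m$ clauses,
it outputs an integer $u$ and a graph $G$ with maximum degree at most $\Delta$
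and $\nu$ vertices, where $m\le\nu\le m(\log m)^{O(1)}$. If the formula is
satisfiable then $\unc(G)\le u$, and otherwise $\unc(G)\ge u+\gamma\nu$.
\end{Proposition}

\section{The PTAS}
\label{sec:ptas}

We first record the running time against which the lower bound should be
measured. The argument is the centroid sampling of Inaba, Katoh and
Imai~\cite{IKI}, which was applied to min-sum clustering in~\cite{FKKR}. We
claim no novelty for the method.

\begin{Proposition}\label{prop:ptas}
For $0<\epsilon\le1$, a $(1+\epsilon)$-approximate solution of \kCC$(l)$ can be
computed deterministically in time $n^{O(k/\epsilon)}l^{O(1)}$.
\end{Proposition}

\begin{proof}
Let $\chi(x)$ be the $0/1$ vector, with one coordinate for each set of each
input partition, that marks the sets containing $x$. Put
$\chi(S)=\sum_{x\in S}\chi(x)$. If $d(x,x')$ input partitions separate $x$ and
$x'$, then $\langle\chi(x),\chi(x')\rangle=l-d(x,x')$ and
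$\|\chi(x)-\chi(x')\|^2=2d(x,x')$. In particular
\[
2\sum_j\sep(\pi,\pi_j)=\|\chi(V)\|^2-\sum_c\|\chi(S_c)\|^2 .
\]
By~\eqref{eq:cost}, once the sizes $|S_c|$ are fixed, the cost is a constant
minus $\sum_c\|\chi(S_c)\|^2$.

Let $t=\lceil2/\epsilon\rceil$. The algorithm tries all sizes $n_1,\dots,n_k$
with sum $n$ and all sequences $x_{c,1},\dots,x_{c,t}\in V$, for $1\le c\le k$.
It sets $z_c=\frac{n_c}{t}\sum_i\chi(x_{c,i})$ and solves an assignment problem
to maximize $\sum_c\langle\chi(S_c),z_c\rangle$ subject to $|S_c|=n_c$. It
returns the cheapest solution found.

Let $(O_1,\dots,O_k)$ be optimal and $n_c=|O_c|$. For each nonempty $O_c$, draw
the $x_{c,i}$ uniformly and independently from $O_c$. Then
\[
\E\sum_c\|z_c-\chi(O_c)\|^2=\frac2t\sum_c\sum_{\{x,x'\}\subseteq O_c}d(x,x')
\le\epsilon\opt(\Pi).
\]
Fix an outcome for which the sum is at most its expectation. The corresponding
solution satisfies
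\begin{align*}
\sum_c\|\chi(S_c)\|^2&\ge\sum_c\big(2\langle\chi(S_c),z_c\rangle-\|z_c\|^2\big)
\ge\sum_c\big(2\langle\chi(O_c),z_c\rangle-\|z_c\|^2\big)\\
&\ge\sum_c\|\chi(O_c)\|^2-\epsilon\opt(\Pi).\qedhere
\end{align*}
\end{proof}

\section{NP-hardness}
\label{sec:np}

In this section we encode a graph by two partitions. As in~\cite{BDD}, a vertex
becomes a set of one partition and an edge becomes a two-element set of another.
That reduction enforces balance by adding $\nu^4$ elements for each vertex. We
will see that the quadratic term of~\eqref{eq:cost} suffices without them.

Let $l\ge2$, and let $H$ be a graph with positive integer weights
$w(v)\ge\deg(v)$, whose sum is $n=kB$ for an integer $B$. The universe of the
\emph{associated instance} $\Pi$ is the union of disjoint sets $X_v$ with
$|X_v|=w(v)$, and $\pi_1$ consists of these sets. For each edge $uv$, the
partition $\pi_2$ has a set made of one element of $X_u$ and one of $X_v$. These
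pairs are chosen to be disjoint, and the other sets of $\pi_2$ are singletons.
If $l>2$, the remaining partitions consist of singletons only.

The \emph{imbalance} of a $k$-coloring $y$ of $H$ is
$\imb(y)=\sum_c|w(y^{-1}(c))-B|$. We call $y$ \emph{balanced} if $\imb(y)=0$.

\begin{Lem}\label{lem:round}
Assume that each weight is $1$ or at least $4$, or else that $k=2$ and each
weight is $3$.
\begin{enumerate}
\item A balanced coloring $y$ gives a solution of cost
$C_\Pi+2\cut(y)\le\frac{ln^2}{2k}$.
\item For each solution $\pi$ there is a coloring $y$ with
$\cost(\pi)\ge C_\Pi+2\cut(y)+\imb(y)$.
\end{enumerate}
\end{Lem}

\begin{proof}
For the first claim, put $X_v$ in $S_{y(v)}$ and apply~\eqref{eq:cost}. The
upper bound holds because $2\cut(y)\le n\le ln/2$.

For the second, let $S_{y(v)}$ be a set of $\pi$ containing the most elements of
$X_v$. Put $a_v=|X_v\setminus S_{y(v)}|$ and $A=\sum_va_v$. Each element of
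$X_v$ is separated from at least $a_v$ others, so $\pi$ separates at least
$w(v)a_v/2$ pairs inside $X_v$. This is at least $2a_v$ when $w(v)\ge4$. When
$w(v)=1$, or when $w(v)=3$ and $k=2$, exactly $2a_v$ pairs are separated. Hence
$\sep(\pi,\pi_1)\ge2A$.

Each element lies in at most one pair of $\pi_2$, so
$\sep(\pi,\pi_2)\ge\cut(y)-A$. Finally, since $l\ge2$ and $B$ is an integer,
\[
\frac l2\sum_c(|S_c|-B)^2\ge\sum_c\big||S_c|-B\big|\ge\imb(y)-2A .
\]
When the three bounds are substituted in~\eqref{eq:cost}, the terms in $A$
cancel.
\end{proof}

\begin{Lem}\label{lem:two}
Let $k=2$, let $H$ have even order and maximum degree at most $3$, and let all
weights be $3$. Then $\opt(\Pi)=C_\Pi+2\bis(H)\le ln^2/4$.
\end{Lem}

\begin{proof}
Suppose that the larger class of a coloring $y$ exceeds half of the vertices by
$i$. Then $\imb(y)=6i$, and recoloring $i$ vertices shows that
$\bis(H)\le\cut(y)+3i$. Now apply Lemma~\ref{lem:round}.
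\end{proof}

With three or more clusters we can start directly from Max Cut. The edge gadget
below follows the idea of Dahlhaus et al.~\cite{DJPSY} for multiterminal cuts.
We spread it over many groups of terminals, so that every cluster has
$O(\nu/k)$ elements.

\begin{Lem}\label{lem:three}
Let $G=(U,E)$ have $\nu$ vertices and maximum degree at most $\Delta$, where
$\Delta\ge1$, and let $3\le k\le\nu$. One can compute in polynomial time an
instance $\Pi$ of \kCC$(l)$ with $n=\Theta(\Delta^2\nu)$ elements such that
\[
\opt(\Pi)=C_\Pi+30|E|+2\unc(G)\le\frac{ln^2}{2k}.
\]
\end{Lem}

\begin{proof}
Split $U$ into $\lfloor k/3\rfloor$ groups of size at most
$\rho=\lceil\nu/\lfloor k/3\rfloor\rceil$, and reserve three colors for each
group. Write $1_u,2_u,3_u$ for the colors of the group of $u$.

The graph $H$ has a \emph{terminal} $t_c$ for each of the $k$ colors, and some
\emph{nodes}, each with a \emph{palette} of two colors. Each $u\in U$ is a node.
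For each edge of $G$ and each of its two orientations $(u,v)$, we add two new
nodes $x,x'$ and the path $u,x,x',v$. The palettes along the path are
\[
\{1_u,2_u\},\quad\{2_u,3_u\},\quad\{3_u,1_v\},\quad\{1_v,2_v\};
\]
an isolated $u$ also has palette $\{1_u,2_u\}$. A node incident with $\delta$
path edges is joined by $\delta$ parallel edges to each of the two terminals of
its palette.

We claim that the minimum of $\cut(y)$ subject to $y(t_c)=c$ is
$15|E|+\unc(G)$. Recoloring a node from outside its palette into its palette
saves $\delta$ terminal edges and cuts at most $\delta$ path edges. So we may
assume that the palettes are respected, and then exactly $12|E|$ terminal edges
are cut. The three edges of a path can be uncut only in colors $2_u$, $3_u$ and
$1_v$ respectively, so no two consecutive edges are both uncut. The best colors
for $x,x'$ therefore cut one edge if $y(u)=2_u$ and $y(v)=1_v$, and two edges
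otherwise. The two paths of an edge $uv$ thus contribute $3$ if $u$ and $v$
choose different indices in $\{1,2\}$, and $4$ if they choose the same. This
proves the claim.

Let $R=32\Delta^2\rho$ and $B=4R$. Give weight $6\Delta$ to each node and weight
$3R$ to each terminal. A color lies in the palettes of at most $2\Delta\rho$
nodes, whose total weight is at most $R$. It follows that no degree exceeds the
corresponding weight. It also follows that, when $y(t_c)=c$ and the palettes are
respected, each color has weight at most $B$. Add isolated vertices of weight
$1$ until the total weight is $n=kB=\Theta(\Delta^2\nu)$. They can be used to
balance an optimal coloring of the claim, so the first part of
Lemma~\ref{lem:round} gives
$\opt(\Pi)\le C_\Pi+30|E|+2\unc(G)\le ln^2/(2k)$.

Conversely, let $y$ be any coloring. Call a terminal \emph{bad} if it shares its
color with another terminal, and let $\beta$ be the number of bad terminals. A
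color with $i\ge2$ terminals exceeds weight $B$ by at least $3Ri-4R\ge Ri$, so
$\imb(y)\ge R\beta$. Delete from $G$ the edges that meet a group having a bad
terminal. At most $\Delta\rho\beta$ edges are deleted; let $G'=(U,E')$ be what
remains. The graph built from $G'$ is a subgraph of $H$, and the terminals that
it uses have distinct colors. After renaming the colors, the claim gives
\[
\cut(y)\ge15|E'|+\unc(G')\ge15|E|+\unc(G)-16\Delta\rho\beta .
\]
Since $R\ge32\Delta\rho$, we obtain $2\cut(y)+\imb(y)\ge30|E|+2\unc(G)$. The
second part of Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{Thm}\label{thm:np}
Fix $l\ge2$. Then \kCC$(l)$ is NP-hard for every fixed $k\ge2$. For $k=2$ this
holds even if all input sets have at most three elements. If $k$ is part of the
input, the problem is NP-hard to approximate within some constant factor greater
than $1$.
\end{Thm}

\begin{proof}
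For $k=2$, use Lemma~\ref{lem:two} and the NP-hardness of MIN-BIS on cubic
graphs~\cite{BCLS}. For $k\ge3$, use Lemma~\ref{lem:three} and
Proposition~\ref{prop:pcp}. If we take $k=\nu$ in the latter reduction, the
optimum is $O(\nu)$ and the gap is $2\gamma\nu$, which proves the last claim.
\end{proof}

\begin{Obs}\label{obs:easy}
For fixed $k$, the problem is polynomial if $l=1$, or if $l=2$ and all input
sets have at most two elements.
\end{Obs}

\begin{proof}
Join two elements by one edge for each input partition that co-clusters them.
The components are cliques in the first case, and paths or cycles in the second.
For each component and each vector of $k$ class sizes we can compute the minimum
number of cut edges. For a clique it is determined by the sizes, and for a path
or cycle it is found by dynamic programming. A second dynamic program combines
the components over the at most $(n+1)^k$ size vectors, and~\eqref{eq:cost}
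gives the optimum.
\end{proof}

\section{The lower bound}
\label{sec:lower}

Lemma~\ref{lem:three} has linear size and preserves additive gaps, which is all
that we need for $k\ge3$. For $k=2$ we need a similar reduction from Max Cut to
MIN-BIS on sparse graphs. This cannot be avoided on instances with small input
sets. Indeed, let $n$ be even, let all input sets have at most $K$ elements, and
let $H$ be the graph in the proof of Observation~\ref{obs:easy}. Its degrees are
less than $lK$, and $li^2-2lKi\ge-lK^2$ for all $i$. So by~\eqref{eq:cost} the
optimum lies between $C_\Pi+2\bis(H)-lK^2$ and $C_\Pi+2\bis(H)$.

We first describe the idea. In MIN-BIS an edge can only encourage its ends to
agree, so all the disagreement required by Max Cut must come from a single
balance condition. We encode a cut by a binary code, represent each bit by two
literals, and use the parity checks of the code to force the two literals to
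differ. The cost of a parity check is not a cut function, but it becomes one
after subtracting a multiple of the squared sum of its literals. Our checks are
lines of an affine space, which cover it very evenly. The unwanted squares
therefore add up to a quantity that the balance condition keeps almost constant.

Several ingredients are borrowed. Playing balance against evenly spread
constraints goes back to Feige~\cite{Fe} and Khot~\cite{Kh}. The code is the
lifted parity code (see~\cite{GKS}). Taking the directions of the lines from a
small-bias set is an idea of~\cite{BSVW}, and our sample spaces use the powering
construction of~\cite{AGHP}. Expressing a concave function of a count as a cut
is a standard device (see~\cite{KLT}). A degree reduction for MIN-BIS appears
in~\cite{BK}.

Let $G$ have $\nu$ vertices and maximum degree at most a constant $\Delta$. Let
$r=\lceil\sqrt{\log_2\nu}\rceil$, let $q$ be the least power of $2$ with
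$q\ge r\nu^{1/r}$, and let $N=q^r$. Then
\begin{equation}\label{eq:par}
q=\nu^{o(1)},\qquad \nu\le N\le(2r)^r\nu=\nu^{1+o(1)} .
\end{equation}
Adding isolated vertices if necessary, we assume that $r\ge2$ and
$q\ge\max\{4,\Delta\}$.

The elements of $\F_q^r$ are called \emph{points}. A \emph{codeword} is a
function $h:\F_q^r\to\{\pm1\}$ such that $\prod_{a\in\F_q}h(p+av)=1$ for all
$p,v\in\F_q^r$. We use the following three objects, which are constructed in
Lemma~\ref{lem:objects}.
\begin{description}
\item[(P1)] A set $U$ of $\nu$ points such that every function $U\to\{\pm1\}$
extends to a codeword. We identify $U$ with the vertex set of $G$.
\item[(P2)] A multiset $\mathcal D$ of $q^8$ vectors of $\F_q^r$ such that
$\Pr_{v\in\mathcal D}[\xi\cdot v=0]\le\frac1q+\frac1{4q^2}$ for each nonzero
$\xi\in\F_q^r$.
\item[(P3)] A multiset $\mathcal B$ of $8q^3$ sign vectors $b=(b_a)_{a\in\F_q}$
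such that, for each nonempty $I\subseteq\F_q$, the mean of $\prod_{a\in I}b_a$
is at most $\frac12$ in absolute value, and is zero if $|I|\le2$.
\end{description}

A \emph{literal} is a pair $(p,+1)$ or $(p,-1)$, where $p$ is a point. A
\emph{test} is a triple $\tau=(p,v,b)\in\F_q^r\times\mathcal D\times\mathcal B$,
so there are $8q^{11}N$ tests. The literals of $\tau$ are the $q$ pairs
$(p+av,b_a)$, counted with multiplicity, and its \emph{sign} is
$\sigma_\tau=\prod_ab_a$. We build the instance of MIN-BIS in three steps.

\paragraph{The graph $H_0$.}
We start with the $2N$ literals and two terminals $t_+,t_-$. For each edge $uu'$
of $G$, oriented arbitrarily, we join $(u,+1)$ to $(u',-1)$. For each test
$\tau$ and each $\theta\in\{0,\dots,q\}$ with $(-1)^\theta\ne\sigma_\tau$, we
add two \emph{auxiliary} vertices. Each of the two has one edge to each of the
$q$ literals of $\tau$, $\theta$ edges to $t_+$, and $q-\theta$ edges to $t_-$.
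Let $M$ be the number of edges of $H_0$. Then $M=O(q^{13}N)$. Each point occurs
$8q^{12}$ times in the tests, so each literal has degree $O(q^{13})$.

\paragraph{The graph $H_1$.}
Let $L=O(q^{15})$ be the least integer that is at least $12q^2M/N$ and at least
the degree of every literal. Give weight $L$ to each literal, $2NL$ to each
terminal, and $2q$ to each auxiliary vertex. Thus each weight $w(x)$ is at least
the degree of $x$, and the auxiliary vertices have total weight $W\le M$.
Replace each vertex $x$ by the expander of Proposition~\ref{prop:exp} on $w(x)$
vertices, attaching the edges of $x$ to distinct vertices of the expander. Then
add $W$ isolated vertices. The maximum degree of $H_1$ is at most $D=d_0+1$.

\paragraph{The graph $H$.}
A \emph{crossbar} has vertices $(i,j)$, for $1\le i,j\le D$. Its edges are those
of the $D$ paths $(i,1),\dots,(i,D)$, together with an edge between $(i,j)$ and
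$(j,i)$ for each $i<j$. The vertices $(i,i)$ are its \emph{ports}. Replace each
vertex of $H_1$ by a crossbar, attaching its edges to distinct ports. The
resulting graph $H$ is simple and has maximum degree at most $3$. It has
$D^2(6NL+2W)=O(q^{15}N)$ vertices.

\subsection{Analysis of the Reduction}

From now on the two colors are $+1$ and $-1$. Given a coloring $y$ of the
literals, let $\Sigma_\tau$ be the sum of the colors of the literals of $\tau$.
Let $\phi_\tau=1$ if their product differs from $\sigma_\tau$, in which case the
test \emph{fails}, and let $\phi_\tau=0$ otherwise. Define
\[
\Phi(y)=\sum_\tau\Big(\phi_\tau+\frac{q-\Sigma_\tau^2}{4}\Big).
\]

\begin{Lem}\label{lem:gadget}
There is an integer $\kappa$, computable in polynomial time, with the following
property. Fix a coloring $y$ of the literals, and give $t_\pm$ the color $\pm1$.
Over all colorings of the auxiliary vertices, the minimum number of cut edges
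incident with them is $\kappa+\Phi(y)$.
\end{Lem}

\begin{proof}
Suppose that $j$ literals of $\tau$ have color $-1$. An auxiliary vertex with
parameter $\theta$ cuts either $j+q-\theta$ or $q-j+\theta$ edges, so its best
color cuts $q-|j-\theta|$. Let $\Theta$ be the set of parameters used for
$\tau$. Since $q$ is even, summing arithmetic progressions gives
\[
\sum_{\theta\in\Theta}|j-\theta|=\frac{j^2+(q-j)^2}{4}+
\begin{cases}
0&\sigma_\tau=+1,\ j\text{ even},\\
-1/2&\sigma_\tau=+1,\ j\text{ odd},\\
(q+1)/2&\sigma_\tau=-1,\ j\text{ odd},\\
q/2&\sigma_\tau=-1,\ j\text{ even}.
\end{cases}
\]
The test fails exactly in the second and fourth cases. Moreover
$j^2+(q-j)^2=(q^2+\Sigma_\tau^2)/2$. Hence
$2\sum_{\theta\in\Theta}(q-|j-\theta|)$ equals $\phi_\tau+(q-\Sigma_\tau^2)/4$
plus an integer that depends only on $q$ and $\sigma_\tau$. We sum over the
tests.
\end{proof}

Call a point $p$ \emph{defective} if $y(p,+1)=y(p,-1)$, and let $\mu$ be the
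mean color of the $2N$ literals. The next lemma is the main step: an approximate
balance condition makes every defective point costly.

\begin{Lem}\label{lem:negation}
If $y(p,\pm1)=\pm h(p)$ for a codeword $h$, then $\mu=0$ and $\Phi(y)=0$. If $y$
is any coloring with $|\mu|\le\frac1{4q^2}$, then $\Phi(y)$ is at least $q^{11}$
times the number of defective points.
\end{Lem}

\begin{proof}
Write $y(p,\pm1)=e(p)\pm h(p)$. At a defective point $e(p)=\pm1$ and $h(p)=0$.
At any other point $e(p)=0$ and $h(p)=\pm1$. If $\eta$ is the fraction of
defective points, then $\E_pe(p)^2=\eta$ and $\E_pe(p)=\mu$, so $|\mu|\le\eta$.
By (P3) for sets of size one and two, for all $p$ and $v$,
\begin{equation}\label{eq:second}
\E_b\,\Sigma_{(p,v,b)}^2=\Big(\sum_ae(p+av)\Big)^2+\sum_ah(p+av)^2 .
\end{equation}
In the first claim $e=0$, so the right-hand side is $q$. No test fails, because
$\prod_ab_ah(p+av)=\sigma_\tau$. Thus $\Phi(y)=0$.

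For the second claim, expand $e(p)=\sum_\xi\hat e(\xi)(-1)^{\tr(\xi\cdot p)}$,
where $\tr$ denotes the trace to $\F_2$. The sum
$\sum_a(-1)^{\tr(a\,\xi\cdot v)}$ is $q$ if $\xi\cdot v=0$, and zero otherwise.
Since $\hat e(0)=\mu$, Parseval's identity and (P2) give
\[
\E_{p,v}\Big(\sum_ae(p+av)\Big)^2
=q^2\sum_\xi\hat e(\xi)^2\Pr_v[\xi\cdot v=0]
\le q^2\mu^2+\Big(q+\frac14\Big)\eta .
\]
The last sum in~\eqref{eq:second} has mean $q(1-\eta)$, and
$q^2\mu^2\le|\mu|/4\le\eta/4$. Therefore $\E_\tau\Sigma_\tau^2\le q+\eta/2$.

Now fix a defective point $p$ and any $v$. The set $I$ of those $a$ for which
$p+av$ is defective contains $0$. We have
\[
\sigma_\tau\prod_ay(p+av,b_a)=\pm\prod_{a\in I}b_a ,
\]
where the sign does not depend on $b$. By (P3), the test $(p,v,b)$ fails for at
least a quarter of the vectors $b$. Hence $\E_\tau\phi_\tau\ge\eta/4$, and
\[
\Phi(y)\ge8q^{11}N\Big(\frac\eta4-\frac\eta8\Big)=q^{11}\eta N .\qedhere
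\]
\end{proof}

The following lemma shows that a good bisection of $H$ supplies the required
balance.

\begin{Lem}\label{lem:balance}
Let $z$ be a bisection of $H$ with $\cut(z)\le M$. Then $H_0$ has a coloring $y$
with $\cut(y)\le\cut(z)$, $y(t_\pm)=\pm1$ and $|\mu|\le\frac1{4q^2}$.
\end{Lem}

\begin{proof}
Give each crossbar the majority color of its ports, breaking ties arbitrarily.
This defines a coloring $z_1$ of $H_1$. In a crossbar, match each minority port
$(i,i)$ with its own majority port $(j,j)$. The routes from $(i,i)$ through
$(i,j)$ and $(j,i)$ to $(j,j)$ are disjoint, and each contains an edge cut by
$z$. A port has at most one external edge, so $\cut(z_1)\le\cut(z)$. Crossbars
are connected, so at most $M$ of them are not monochromatic under $z$. They all
have the same size, and hence $|\sum_xz_1(x)|\le2M$.

Next give each expander its majority color, which defines $y$. By expansion, the
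number of recolored vertices is at most the number of edges cut by $z_1$ inside
the expanders. Each vertex has at most one external edge, so
$\cut(y)\le\cut(z_1)$. At most $M$ vertices are recolored, so the sum of all
colors in $H_1$ is now at most $4M$ in absolute value. The auxiliary expanders
and the isolated vertices contain $2W\le2M$ vertices in total. Consequently
\[
2NL\,\big|y(t_+)+y(t_-)+\mu\big|\le6M\le\frac{2NL}{4q^2}.
\]
As $|\mu|\le1$, the terminals have opposite colors, and then
$|\mu|\le\frac1{4q^2}$. We exchange the two colors if necessary.
\end{proof}

It remains to construct the objects that we have assumed.

\begin{Lem}\label{lem:objects}
Objects satisfying \textup{(P1)}, \textup{(P2)} and \textup{(P3)} can be
computed in time polynomial in $\nu$.
\end{Lem}

\begin{proof}
Writing $h=(-1)^f$, the codewords are the solutions over $\F_2$ of the $N^2$
linear equations $\sum_af(p+av)=0$. The rank of this system does not change when
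the field is extended to $\F_q$. Over $\F_q$, each polynomial of total degree at
most $q-2$ is a solution, since $\sum_aa^i=0$ for $0\le i\le q-2$. Distinct such
polynomials define distinct functions. So the solution space has dimension at
least $\binom{q-2+r}{r}\ge(q/r)^r\ge\nu$. Gaussian elimination over $\F_2$ finds
$\nu$ free variables, which form the set $U$.

For (P2), let $T:\F_{q^4}\to\F_q$ be the trace, and take the vectors
$v=(T(\lambda\zeta^i))_{0\le i<r}$ for $\lambda,\zeta\in\F_{q^4}$. Then
$\xi\cdot v=T(\lambda\sum_i\xi_i\zeta^i)$. For $\xi\ne0$, the inner sum vanishes
for at most $r-1\le q$ values of $\zeta$. For any other $\zeta$, the value
$\xi\cdot v$ is uniform in $\F_q$. The probability in (P2) is thus at most
$\frac1q+\frac1{q^3}$, and $q\ge4$.

For (P3), number the elements of $\F_q$ as $0,\dots,q-1$, and choose distinct
nonzero $\omega_0,\dots,\omega_{q-1}\in\F_{2q}$. Take the vectors
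$b_i=(-1)^{\tr(\lambda'\omega_i+\lambda\zeta^i)}$ for
$\lambda,\lambda',\zeta\in\F_{2q}$. The mean of $\prod_{i\in I}b_i$ is zero if
$\sum_{i\in I}\omega_i\ne0$, which covers $|I|\in\{1,2\}$. Otherwise it equals
$\Pr_\zeta[\sum_{i\in I}\zeta^i=0]\le\frac{q-1}{2q}$.
\end{proof}

\begin{Thm}\label{thm:bis}
Fix $\Delta$. Given a graph $G$ with $\nu$ vertices and maximum degree at most
$\Delta$, one can compute in polynomial time an integer $\kappa$ and a simple
graph $H$, of even order $\nu^{1+o(1)}$ and maximum degree at most $3$, such
that
\[
\bis(H)=\kappa+\unc(G).
\]
\end{Thm}

\begin{proof}
The order of $H$ is $\nu^{1+o(1)}$ by~\eqref{eq:par}. Extend an optimal
$2$-coloring of $G$ to a codeword $h$. Set $y(p,\pm1)=\pm h(p)$ and
$y(t_\pm)=\pm1$, and color the auxiliary vertices optimally. The edge between
$(u,+1)$ and $(u',-1)$ is cut exactly when $h(u)=h(u')$. By
Lemmas~\ref{lem:gadget} and~\ref{lem:negation}, $\cut(y)=\kappa+\unc(G)$. The
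literals and terminals are balanced, and the $W$ isolated vertices can offset
the auxiliary expanders. Coloring each expander and each crossbar uniformly, we
obtain $\bis(H)\le\kappa+\unc(G)\le M$.

Conversely, apply Lemma~\ref{lem:balance} to a minimum bisection, and suppose
that the resulting coloring $y$ has $i$ defective points. At least $\unc(G)$
edges $uu'$ of $G$ have $y(u,+1)=y(u',+1)$. For each of them, the edge between
$(u,+1)$ and $(u',-1)$ is cut unless $u'$ is defective. By
Lemmas~\ref{lem:gadget} and~\ref{lem:negation},
\[
\bis(H)\ge\cut(y)\ge\kappa+q^{11}i+\unc(G)-\Delta i\ge\kappa+\unc(G).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{Thm}\label{thm:main}
Fix $l\ge2$. Given a 3-CNF formula with $m$ clauses and an integer $k$ with
$2\le k\le m$, one can compute in polynomial time an instance $\Pi$ of
\kCC$(l)$, an integer $Z$ and a rational $\epsilon\in(0,1)$ such that:
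\begin{enumerate}
\item both $n$ and $k/\epsilon$ are at most $m^{1+o(1)}$, uniformly in $k$;
\item $\opt(\Pi)\le Z$ if the formula is satisfiable, and
$\opt(\Pi)>(1+\epsilon)Z$ otherwise.
\end{enumerate}
For $k=2$, all input sets have at most three elements.
\end{Thm}

\begin{proof}
Compute $G$ and $u$ by Proposition~\ref{prop:pcp}. If $k=2$, apply
Theorem~\ref{thm:bis} and then Lemma~\ref{lem:two}. If $k\ge3$, apply
Lemma~\ref{lem:three}. In both cases we obtain an instance with
$\nu\le n\le\nu^{1+o(1)}$ and an integer $C$ such that
\[
\opt(\Pi)=C+2\unc(G)\le\frac{ln^2}{2k}.
\]
Set $Z=C+2u$ and $\epsilon=\gamma\nu k/(ln^2)$. Then
$k/\epsilon=ln^2/(\gamma\nu)\le m^{1+o(1)}$. If the formula is satisfiable, then
$\opt(\Pi)\le Z$. Otherwise $\opt(\Pi)\ge Z+2\gamma\nu$, while
$\epsilon Z\le\epsilon\opt(\Pi)\le\gamma\nu/2$.
\end{proof}

\begin{Corollary}\label{cor:main}
Fix $l\ge2$ and $\alpha>0$. Suppose that an algorithm, given any rational
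$\epsilon\in(0,1)$, computes a $(1+\epsilon)$-approximate solution of \kCC$(l)$
in time $n^{O((k/\epsilon)^\alpha)}$, where either
\begin{enumerate}
\item $k\ge2$ is one fixed integer, or
\item $k=\lceil\epsilon^{-c}\rceil$ for one fixed rational $c>0$.
\end{enumerate}
Then 3-SAT can be decided in time $2^{O(m^{\alpha'})}$ for every
$\alpha'>\alpha$. In particular, the Satisfiability Hypothesis implies that
$\alpha\ge1$.
\end{Corollary}

\begin{proof}
In the first case, run the algorithm on the instance of Theorem~\ref{thm:main}
and compare the cost of its output with $(1+\epsilon)Z$. Apart from the
polynomial time reduction, this takes time $2^{m^{\alpha+o(1)}}$.

In the second case, choose a rational $\delta\in(0,1/c)$ with
$(1+\delta)\alpha<\alpha'$. Let $t=\lceil m^{(1+\delta)/(1+c)}\rceil$ and
$k=\lceil t^c\rceil$. For large $m$ we have $2\le k\le m$, so
Theorem~\ref{thm:main} applies and gives some $\epsilon$. Moreover
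$kt=\Theta(m^{1+\delta})$ exceeds $k/\epsilon$, so $1/t\le\epsilon$. Running the
algorithm with accuracy $1/t$ decides the formula in time
$2^{O(m^{(1+\delta)\alpha}\log m)}$.
\end{proof}

The corollary also covers running times $2^{O((k/\epsilon)^\alpha)}n^{O(1)}$. A
randomized scheme would give a randomized algorithm for 3-SAT with the same time
bound.

\section{Conclusions}

A bound on the number of clusters makes \textsc{Minimum Consensus Clustering}
NP-hard on two input partitions, one fewer than in~\cite{BDD}. For fixed $k$
this is the smallest possible number, unless $\mathrm P=\mathrm{NP}$. Under the
Satisfiability Hypothesis, two input partitions also force the same power of
$k/\epsilon$ in the exponent of an approximation scheme as arbitrarily many do.
In particular, for fixed $k$ the exponent $1/\epsilon^2$ of~\cite{BDD} can be
lowered to $1/\epsilon$ and, under that hypothesis, to no smaller power.

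Our bounds determine this power, but not the lower-order factors in the
exponent. For $k\ge3$ the reduction from Max Cut has linear size, while for
$k=2$ it loses a factor $\nu^{o(1)}$. We do not know whether
Theorem~\ref{thm:bis} holds with $O(\nu)$ vertices.

\end{document}
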